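\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb,amsfonts,algorithm,algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tp}{^{\intercal}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\done}{$\hfill\blacksquare$}

\title{\LARGE \bf Instance-Optimal Differentially Private Mismatch Tracking for Constraint-Coupled Resource Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study constraint-coupled resource allocation when an attacker sees every message, in the privacy model of Wu, Zhu, Liu and Guan. We show that the cost of privacy on each individual problem is governed by one quantity: the Jensen gap of the optimal cost under a Laplace perturbation of the demand. This quantity bounds the expected primal-dual gap of a mismatch tracking algorithm that draws its noise once. Conversely, no interactive protocol does better on average over nearby problems, up to a factor $O(\sqrt r)$ in the privacy budgets, where $r$ is the largest rank of a coupling block. The factor has no other dependence on the problem, and it is $40$ for scalar agents or a single coupling constraint. With a constant stepsize and a price cap, the algorithm converges linearly almost surely for nonsmooth strongly convex costs, closed convex local sets and rank-deficient blocks. Its mean square error is also minimax optimal, up to universal constants, on a class of unconstrained problems and on a class of constrained ones.
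\end{abstract}

\section{Introduction}

In a distributed resource allocation problem (DRAP), agents such as generators or microgrids meet a common demand at least total cost by talking to their neighbors. Their messages can reveal their costs and operating ranges. Differential privacy limits this disclosure, and a designer needs to know how much accuracy must be given up for it.

A private method with a central coordinator is given in \cite{Han}, and a fully distributed one for scalar decisions in \cite{Ding}. The closest work is that of Wu, Zhu, Liu and Guan \cite{Wu}, whose algorithm diff-DMAC allows coupling matrices of full row rank. For smooth strongly convex costs with condition number $\kappa$, their Theorems 2 and 3 state privacy and linear convergence, with a mean square error bound proportional to $\kappa^2$ and to the conditioning of the coupling. Huo et al.\ \cite{Huo} treat directed networks under a different adjacency relation, using summable stepsizes. These works analyze particular algorithms and leave open what other algorithms could achieve.

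Optimality results exist in neighboring models. Jointly private allocation with a trusted curator has worst-case lower bounds \cite{Chen}. For average consensus, one-shot noise is best within a family of linear algorithms \cite{Nozari}. When every party holds one bit, randomized response is optimal among all interactive protocols \cite{KOV}. Instance-wise optimality has been studied for private estimation with a curator \cite{Asi,McMillan}.

In this paper we determine the trade-off for each DRAP separately. Let $v(d)$ be the optimal cost at demand $d$, let $Z$ be the sum of the agents' Laplace noises, and put $J(t)=\E v(d+tZ)-v(d)$. We propose one-shot DMAC (os-DMAC) and prove the following.
\begin{itemize}
\item Its expected primal-dual gap is at most $J(2\sqrt r)$. Every protocol with budgets at most a universal constant $c$ has gap at least $J(c)/2$ on average near the given problem (Theorems 2 and 4). This is the main result.
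\item It converges linearly almost surely, with no smoothness and no rank condition on individual blocks (Theorem 1).
\item For smooth unconstrained problems, its error bound is linear in $\kappa$ and free of the conditioning of the coupling. With local constraints the worst-case error has a different order. Both orders are optimal (Theorem 5).
\end{itemize}
The lower bound holds because a private transcript moves the posterior mean only a little in the convex order, whatever the number of agents.

Section II sets up the problem and Section III gives the algorithm. Section IV treats convergence and accuracy, and Section V treats privacy and optimality. Section VI works out two problem classes, and Section VII concludes.

\emph{Notation:} $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm and $\underline\lambda$ the least eigenvalue. Bold letters stack the agents' vectors. A bar denotes the average over agents, and a check denotes the deviation from that average. $P_\Lambda$ is the projection onto $\Lambda$. The law $Lap(1)$ has density $e^{-|x|}/2$, first absolute moment $1$ and variance $2$.

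\section{Problem Formulation}

The constraint-coupled DRAP is
\begin{equation}\label{P}
\min_{\mathbf x\in\X} f(\mathbf x)=\sum_{i=1}^n f_i(x_i)\quad \text{s.t.}\quad A\mathbf x=d,
\end{equation}
where $\X=\prod_i\X_i$, $\X_i\subseteq\R^p$, $d=\sum_i d_i$ and $A=[A_1,\dots,A_n]$ with nonzero $A_i\in\R^{m\times p}$. Put $r_i=\operatorname{rank}A_i$ and $r=\max_i r_i\le\min\{m,p\}$.

\emph{Assumption 1:} Each $f_i:\R^p\to\R$ is $\varphi$-strongly convex, each $\X_i$ is nonempty, closed and convex, and $\operatorname{rank}A=m$.

The rank condition only excludes redundant constraints.

\emph{Assumption 2:} The weight matrix $\mathcal W=(w_{ij})$ of the network is nonnegative and doubly stochastic, and $\gamma=1-\|\mathcal W-\mathbf 1\mathbf 1\tp/n\|>0$.

For a price $\mu\in\R^m$, define
\[
G_i(\mu)=\max_{x\in\X_i}\{\mu\tp A_ix-f_i(x)\},\qquad G=\sum_iG_i,
\]
and let $x_i[\mu]$ be the maximizer. By standard conjugate duality, $x_i[\cdot]$ is $\|A_i\|/\varphi$-Lipschitz and $G_i$ is convex with gradient $A_ix_i[\mu]$. This gradient is $\ell$-Lipschitz, where $\ell=\max_i\|A_i\|^2/\varphi$.

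When the $\X_i$ are bounded, a noisy demand can be infeasible. We therefore keep prices in a public, nonempty, closed convex set $\Lambda\subseteq\R^m$. The optimal cost at demand $b$ and the dual gap of $\mu\in\Lambda$ are
\begin{align}
v(b)&=\sup_{\mu\in\Lambda}\{\mu\tp b-G(\mu)\},\label{v}\\
\Delta_b(\mu)&=v(b)-\mu\tp b+G(\mu)\ge0.\notag
\end{align}

\emph{Assumption 3:} $\sup_b v(b)/(1+\|b\|^2)<\infty$.

This holds in each of the following cases.
\begin{itemize}
\item[(B)] $\|\mu\|\le M$ on $\Lambda$, that is, prices are capped.
\item[(S)] The agents in some set $\mathcal S$ have $\X_i=\R^p$ and $L$-Lipschitz $\nabla f_i$, and $\Gamma=\sum_{i\in\mathcal S}A_iA_i\tp$ is invertible. Here $G(\mu)-\mu\tp\Gamma\mu/(2L)$ is convex, so $\Lambda=\R^m$ is allowed. We write $\kappa=L/\varphi$.
\end{itemize}

\emph{Definition 1:} The \emph{translate} of a problem by $\boldsymbol\theta$ has costs $f_i(\cdot-\theta_i)$ and sets $\X_i+\theta_i$. The two problems are \emph{$\delta$-adjacent at $i$} if $\|\theta_i\|\le\delta$ and $\theta_j=0$ for $j\ne i$.

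This is the adjacency of \cite{Wu}, with shifts measured in the Euclidean norm. Translation adds $\theta_i$ to $x_i[\mu]$ and $\mu\tp A\boldsymbol\theta$ to $G(\mu)$. Hence the translate has optimal cost function $v(\cdot-A\boldsymbol\theta)$ and dual gap $\Delta_{d-A\boldsymbol\theta}$.

In a \emph{protocol}, the agents hold independent private random seeds. The transcript $T$ consists of a public seed and a finite or infinite sequence of real vectors, the messages. The earlier transcript determines the next sender. Each message is a measurable function of the earlier transcript and the sender's data and seed. The output price $\hat\mu\in\Lambda$ is a function of $T$. The allocation $\hat x_i$ may also use the data and seed of agent $i$, and it is not published.

\emph{Definition 2:} A protocol is \emph{$(\epsilon_i)$-private} if, for every $i$, the transcripts $T,T'$ of any two problems that are $\delta$-adjacent at $i$ satisfy $\Prob(T\in\mathcal O)\le e^{\epsilon_i}\Prob(T'\in\mathcal O)$ for all measurable $\mathcal O$.

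Put $\sigma_i=\delta/\epsilon_i$. Let the columns of $U_i\in\R^{p\times r_i}$ be an orthonormal basis of the row space of $A_i$. Let $\boldsymbol\xi=(\xi_i)$, with $\xi_i\in\R^{r_i}$, have independent $Lap(1)$ entries. Define
\begin{align}
Z&=B\boldsymbol\xi=\sum_i\sigma_iA_iU_i\xi_i,\notag\\
J_b(t)&=\E v(b+tZ)-v(b),\qquad J=J_d.\label{J}
\end{align}
The \emph{Jensen gap} $J$ is finite, nonnegative and convex, with $J(0)=0$. Since $\operatorname{rank}A=m$, the vector $Z$ has a density. Its covariance is $2\sum_i\sigma_i^2A_iA_i\tp$.

\section{Algorithm Development}

The function $v$ is finite and convex, so the maximizers in (\ref{v}) form the nonempty set $\partial v(b)$. Choose $\mu_b\in\partial v(b)$ and put $\mathbf x_b=\mathbf x[\mu_b]$. The optimality condition is
\begin{equation}\label{opt}
(\mu-\mu_b)\tp(A\mathbf x_b-b)\ge0\quad\text{for all }\mu\in\Lambda .
\end{equation}
Write $\mu^\star=\mu_d$, $\mathbf x^\star=\mathbf x_d$ and $\mathcal L(\mathbf x,\mu)=f(\mathbf x)-\mu\tp(A\mathbf x-d)$. The primal-dual gap of the pair $(\mathbf x[\mu],\mu)$ is
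\[
\Gap(\mu)=\big(\mathcal L(\mathbf x[\mu],\mu^\star)-v(d)\big)+\Delta_d(\mu).
\]
The first term is the excess cost when imbalance is charged at the optimal price.

\emph{Proposition 1:} For $\mu\in\Lambda$, both terms of $\Gap(\mu)$ are at least $\frac\varphi2\|\mathbf x[\mu]-\mathbf x^\star\|^2$, and
\begin{equation}\label{gap}
\Gap(\mu)=(\mu-\mu^\star)\tp(A\mathbf x[\mu]-d).
\end{equation}
If $\Lambda$ contains a Lagrange multiplier of (\ref{P}), then $\mathbf x^\star$ solves (\ref{P}).

\emph{Proof:} The function $\mathcal L(\cdot,\mu)$ is $\varphi$-strongly convex. Its minimum over $\X$ is $\mu\tp d-G(\mu)$, attained at $\mathbf x[\mu]$. This gives (\ref{gap}) and, at $\mu^\star$, the bound on the first term. By (\ref{opt}), $v(d)\ge\mathcal L(\mathbf x^\star,\mu)$. Hence $\Delta_d(\mu)\ge\mathcal L(\mathbf x^\star,\mu)-\mathcal L(\mathbf x[\mu],\mu)$, which bounds the second term. A multiplier $\mu\in\Lambda$ has $\Delta_d(\mu)=0$, so $\mathbf x^\star$ equals the solution $\mathbf x[\mu]$. \done

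In general, $\mathbf x^\star$ minimizes the cost plus the imbalance penalty $\sup_{\mu\in\Lambda}\mu\tp(d-A\mathbf x)$.

A translation cancels from the increments $A_ix_i(k+1)-A_ix_i(k)$ that drive mismatch tracking, so only the initial mismatch needs masking. Algorithm 1 accordingly combines the tracker of \cite{Wu} with one-shot noise as in \cite{Nozari} and a projected step as in \cite{Sun}.

\begin{algorithm}[h]
\caption{\textbf{: os-DMAC, at agent $i$}}
\begin{algorithmic}[1]
\STATE Draw $\xi_i$ and set $\zeta_i=\sqrt r\,\sigma_iA_iU_i\xi_i$.
\STATE For a public $\mu^0\in\Lambda$, set $\mu_i(0)=\mu^0$, $x_i(0)=x_i[\mu^0]$ and $y_i(0)=A_ix_i(0)-d_i-\zeta_i$.
\FOR{$k=0,1,\dots$}
\STATE $z_i(k)=P_\Lambda(\mu_i(k)-\alpha y_i(k))$.
\STATE Exchange $z_i(k)$ and $y_i(k)$ with the neighbors.
\STATE $\mu_i(k+1)=\sum_jw_{ij}z_j(k)$.
\STATE $x_i(k+1)=x_i[\mu_i(k+1)]$.
\STATE $y_i(k+1)=\sum_jw_{ij}y_j(k)+A_i(x_i(k+1)-x_i(k))$.
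\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis for os-DMAC}

Assumptions 1--3 are in force from now on. The analysis in \cite{Wu} uses strong convexity of $G_i$, which fails when $\X_i$ is bounded. The privacy noise supplies a substitute, because quadratic growth holds for almost every linear perturbation of a convex function. This use of Alexandrov's theorem is known; see \cite{DL}.

\emph{Lemma 1:} For almost every $b$ there is $C(b)<\infty$ with
\begin{equation}\label{qg}
\|\mu-\mu_b\|^2\le4C(b)\Delta_b(\mu)\quad\text{for all }\mu\in\Lambda .
\end{equation}
In case (S), this holds for every $b$ with $C(b)=L/(2\underline\lambda(\Gamma))$, and
\begin{equation}\label{smooth}
v(b+h)\le v(b)+\mu_b\tp h+\tfrac L2h\tp\Gamma^{-1}h .
\end{equation}

\emph{Proof:} By (\ref{v}),
\begin{multline}\label{conj}
v(b+h)-v(b)-\mu_b\tp h\\
=\sup_{\mu\in\Lambda}\{(\mu-\mu_b)\tp h-\Delta_b(\mu)\}.
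\end{multline}
Alexandrov's theorem \cite[Sec.~6.4]{EG} states that a finite convex function has a second-order expansion at almost every point. At such a point $b$, the left side is $O(\|h\|^2)$ for small $h$. By Assumption 3, it is then at most $C(b)\|h\|^2$ for all $h$, for some $C(b)>0$. Taking $h=(\mu-\mu_b)/(2C(b))$ gives (\ref{qg}).

In case (S), strong convexity of $G$ gives $\Delta_b(\mu)\ge(\mu-\mu_b)\tp\Gamma(\mu-\mu_b)/(2L)$. This implies (\ref{qg}) and, through (\ref{conj}), also (\ref{smooth}). \done

\emph{Theorem 1:} Let $0<\alpha\le\gamma^2/(104\ell)$. Put $b=d+\sqrt rZ$, $\mu^\infty=\mu_b$ and $\mathbf x^\infty=\mathbf x_b$. Almost surely, for all $k$,
\begin{align*}
\varphi\|\mathbf x(k)-\mathbf x^\infty\|^2&\le4\Phi_0(1+1/Q)^{-k},\\
\textstyle\sum_i\|\mu_i(k)-\mu^\infty\|^2&\le4nC(b)\Phi_0(1+1/Q)^{-k},
\end{align*}
where $Q=24nC(b)/\alpha+4/\gamma$ and $\Phi_0=\Delta_b(\mu^0)+\gamma\|\check{\mathbf y}(0)\|^2/\ell$. Moreover, $\mathbf x(k)\to\mathbf x^\infty$ in mean square. In case (S), $Q$ is deterministic and the mean square convergence is linear.

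\emph{Proof:} Since $b$ has a density, we may fix a value at which (\ref{qg}) holds. We use a descent argument in the style of \cite{Sun}. Let $H=\Delta_b/n$, extended to $\R^m$ by the same formula, and let $S(\boldsymbol\mu)=\sum_iH(\mu_i)$. All $\mu_i(k)$ and $z_i(k)$ lie in $\Lambda$. Set
\begin{gather*}
u_k=\|\check{\boldsymbol\mu}(k)\|,\qquad \tau_k=\|\check{\mathbf y}(k)\|/\ell,\\
s_k=\|\mathbf z(k)-\boldsymbol\mu(k)\|,\qquad \omega_k=\tau_k+4u_k/\gamma .
\end{gather*}

We first bound the disagreement. Since $\|\boldsymbol\mu(k+1)-\boldsymbol\mu(k)\|\le s_k+2u_k$, the updates give
\begin{align*}
u_{k+1}&\le(1-\gamma)u_k+s_k,\\
\tau_{k+1}&\le(1-\gamma)\tau_k+2u_k+s_k.
\end{align*}
Thus $\omega_{k+1}\le(1-\gamma/2)\omega_k+5s_k/\gamma$. By convexity of the square,
\begin{equation}\label{om}
\omega_{k+1}^2\le(1-\gamma/2)\omega_k^2+50s_k^2/\gamma^3 .
\end{equation}
By induction, $n\bar y(k)=\sum_i\nabla G_i(\mu_i(k))-b$. Let $e_i=y_i(k)-\nabla H(\mu_i(k))$. Inserting $\bar y(k)$ and $\nabla H(\bar\mu(k))$ gives $\|\mathbf e\|\le\ell(\tau_k+2u_k)\le\ell\omega_k$.

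Next we show descent. Dropping the index $k$, the projection satisfies
\begin{equation}\label{proj}
(z_i-\mu_i+\alpha y_i)\tp(\mu-z_i)\ge0\quad\text{for all }\mu\in\Lambda.
\end{equation}
Take $\mu=\mu_i$ and use the $\ell$-smoothness of $H$ to obtain
\[
S(\mathbf z(k))\le S(\boldsymbol\mu(k))-(1/\alpha-\ell/2)s_k^2+\ell\omega_ks_k .
\]
Convexity gives $S(\boldsymbol\mu(k+1))\le S(\mathbf z(k))$. Define $\Phi_k=S(\boldsymbol\mu(k))+\ell\gamma\omega_k^2$. Using (\ref{om}), the bound $\omega_ks_k\le\gamma^2\omega_k^2/4+s_k^2/\gamma^2$ and $52\ell/\gamma^2\le1/(2\alpha)$, we get
\begin{equation}\label{desc}
\Phi_k-\Phi_{k+1}\ge D_k:=\frac{\ell\gamma^2\omega_k^2}{4}+\frac{s_k^2}{2\alpha}.
\end{equation}

We now compare $\Phi_{k+1}$ with $D_k$. Convexity and (\ref{proj}) with $\mu=\mu^\infty$ give
\begin{align*}
H(z_i)&\le\nabla H(z_i)\tp(z_i-\mu^\infty)\\
&\le\big((1/\alpha+\ell)\|z_i-\mu_i\|+\|e_i\|\big)\|z_i-\mu^\infty\|.
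\end{align*}
By (\ref{qg}), $\|z_i-\mu^\infty\|^2\le4nC(b)H(z_i)$. Therefore
\[
S(\mathbf z(k))\le4nC(b)\Big(\frac{3s_k^2}{\alpha^2}+2\ell^2\omega_k^2\Big)\le\frac{24nC(b)}\alpha D_k.
\]
Also $\ell\gamma\omega_{k+1}^2\le4D_k/\gamma$ by (\ref{om}). So $\Phi_{k+1}\le QD_k$, and (\ref{desc}) yields $\Phi_k\le\Phi_0(1+1/Q)^{-k}$.

The bound on the prices follows from (\ref{qg}). For the allocations, Proposition 1 at demand $b$ and the Lipschitz bound on $x_i[\cdot]$ give
\[
\varphi\|\mathbf x(k)-\mathbf x^\infty\|^2\le2\ell u_k^2+4nH(\bar\mu(k))\le4\Phi_k .
\]
Finally, $\E\Phi_0<\infty$ by Assumption 3. Dominated convergence gives mean square convergence, and in case (S) we take expectations directly. \done

\emph{Theorem 2:} The limit of os-DMAC satisfies
\begin{equation}\label{upper}
\varphi\,\E\|\mathbf x^\infty-\mathbf x^\star\|^2\le\E\Gap(\mu^\infty)\le J(2\sqrt r).
\end{equation}
In case (S) with $\mathcal S=\{1,\dots,n\}$,
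\begin{equation}\label{upS}
\E\|\mathbf x^\infty-\mathbf x^\star\|^2\le2\kappa rm\max_i\sigma_i^2 .
\end{equation}
In case (B),
\begin{equation}\label{upB}
\E\|\mathbf x^\infty-\mathbf x^\star\|^2\le\frac M\varphi\Big(2r\sum_i\sigma_i^2\|A_i\|_F^2\Big)^{1/2}.
\end{equation}

\emph{Proof:} The first inequality is Proposition 1. Let $h=\sqrt rZ$. By (\ref{gap}), and by (\ref{opt}) at $b=d+h$ with $\mu=\mu^\star$,
\begin{equation}\label{key}
\Gap(\mu^\infty)\le(\mu^\infty-\mu^\star)\tp h .
\end{equation}
The subgradient inequalities at $d+h$ and at $d$ give
\begin{align*}
h\tp\mu^\infty&\le v(d+2h)-v(d+h)\\
&\le v(d+2h)-v(d)-h\tp\mu^\star .
\end{align*}
Since $\E h=0$, (\ref{upper}) follows.

In case (S), add (\ref{smooth}) at $(d,h)$ and at $(d+h,-h)$. This bounds the right side of (\ref{key}) by $Lh\tp\Gamma^{-1}h$. When $\mathcal S$ contains every agent, $\E hh\tp\preceq2r(\max_i\sigma_i^2)\Gamma$, which gives (\ref{upS}). In case (B), (\ref{key}) gives $\E\Gap(\mu^\infty)\le M(\E\|h\|^2)^{1/2}$, which gives (\ref{upB}). \done

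\emph{Remark 1:} Let all $\sigma_i=\sigma$. In the notation of \cite{Wu}, Theorem 3 there requires $d_{\zeta_i}\ge\sigma\|A_i\|/q_i^2$. Since $q^4(1-q^2)\le4/27$, the upper bound of Theorem 2 there is at least
\[
\frac{27}2\kappa^2m\sigma^2\,\frac{\sum_i\|A_i\|^2}{n\min_i\underline\lambda(A_iA_i\tp)} .
\]
For unconstrained problems with $m=1$, (\ref{upS}) replaces this by $2\kappa\sigma^2$. For $m>1$, the privacy proof in \cite{Wu} measures shifts of a Laplace vector in the Euclidean norm, where the $\ell_1$ norm is needed. Theorem 5 shows that the factor $m$ must become $m^2$, as it is in (\ref{upS}) with $r=m$.

The rate also improves. With the largest allowed stepsize, $Q=O(\kappa n\max_i\|A_i\|^2/(\gamma^2\underline\lambda(\Gamma)))$ is linear in $\kappa$. The stepsize condition in \cite{Wu} keeps the guaranteed squared contraction factor above $1-\kappa^{-2}$.

\section{Differential Privacy}

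\emph{Theorem 3:} For every stepsize, os-DMAC is $(\epsilon_i)$-private over the infinite horizon.

\emph{Proof:} Translate agent $i$ by $\theta$ with $\|\theta\|\le\delta$. The only effect on the recursion for the messages is to add $A_i\theta=A_iU_iU_i\tp\theta$ to $y_i(0)$. The transcript is therefore that of the original problem with $\xi_i$ replaced by $\xi_i-U_i\tp\theta/(\sqrt r\sigma_i)$. This shift has $\ell_1$ norm at most $\delta/\sigma_i=\epsilon_i$, so it changes the density of $\xi_i$ by a factor between $e^{-\epsilon_i}$ and $e^{\epsilon_i}$. \done

We turn to the converse. Consider any private protocol, run on a random translate with independent $\theta_1,\dots,\theta_n$. The next lemma collects two standard facts; see \cite{KOV} for the first.

\emph{Lemma 2:} The pairs $Y_i=(\theta_i,\text{seed of }i)$ are conditionally independent given $T$. Moreover,
\begin{multline}\label{group}
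\Prob(T\in\mathcal O\mid\theta_i=\theta)\\
\le e^{\epsilon_i+\|\theta-\theta'\|/\sigma_i}\,\Prob(T\in\mathcal O\mid\theta_i=\theta').
\end{multline}

\emph{Proof:} Suppose that the $Y_i$ have a product law given the first $k$ messages. The next message is then a function of a single $Y_j$, so conditioning on it changes only that factor. Induction and martingale convergence prove the first claim. For (\ref{group}), join $\theta$ to $\theta'$ by at most $1+\|\theta-\theta'\|/\delta$ adjacent steps, and integrate over the other translations. \done

We use two results from the literature.
\begin{itemize}
\item[(P)] Poincar\'e inequality \cite{BL}: if $\xi$ has independent $Lap(1)$ entries and $F$ is locally Lipschitz with $\E F(\xi)^2<\infty$, then $\operatorname{Var}F(\xi)\le4\E\|\nabla F(\xi)\|^2$.
\item[(C)] Subgaussian comparison \cite[Thm.~1.1]{vH}, which builds on \cite{Liu}: there is a universal $C_0\ge1$ with the following property. If $X$ is a centered random vector with $\Prob(|u\tp X|>t)\le2e^{-t^2/2}$ for all unit $u$ and $t\ge0$, then $\E\Psi(X)\le\E\Psi(C_0g)$ for every real-valued convex $\Psi$. Here $g$ is a standard Gaussian vector.
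\end{itemize}
Set $c=1/10$ if $r=1$, and $c=1/(10C_0)$ otherwise. In the next two lemmas, all $\epsilon_i\le c$, the translation is
\begin{equation}\label{prior}
\theta_i=-c\,\sigma_iU_i\xi_i ,
\end{equation}
and $\hat{\boldsymbol\xi}=\E[\boldsymbol\xi\mid T]$.

\emph{Lemma 3:} Almost surely, $\|\hat\xi_i\|\le5c$ for every $i$.

\emph{Proof:} Fix $\mathcal O$ with $\Prob(T\in\mathcal O)>0$ and let $q(z)=\Prob(T\in\mathcal O\mid\xi_i=z)$. By (\ref{group}), $q$ is positive and $q(z)\le e^{c+c\|z-z'\|}q(z')$. Define
\[
F(z)=\inf_{z'}q(z')e^{c\|z-z'\|}.
\]
Then $\log F$ is $c$-Lipschitz and $F\le q\le e^cF$. All moments below are taken over $\xi_i$. By (P), $\operatorname{Var}F\le4c^2\E F^2$, so $\E F^2\le(\E q)^2/(1-4c^2)$. Writing $q=F+(q-F)$, we get
\[
\sqrt{\operatorname{Var}q}\le(2c+e^c-1)\sqrt{\E F^2}.
\]
For a unit vector $u$, the Cauchy--Schwarz inequality and $c\le1/10$ give
\begin{align*}
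\E[u\tp\xi_i\mid T\in\mathcal O]&=\frac{\operatorname{Cov}(u\tp\xi_i,q)}{\E q}\\
&\le\frac{\sqrt2\,(2c+e^c-1)}{\sqrt{1-4c^2}}\le5c .
\end{align*}
Since $\mathcal O$ is arbitrary, $u\tp\hat\xi_i\le5c$ almost surely. Apply this to a countable dense set of $u$. \done

Interaction can make the $\hat\xi_i$ dependent. The next lemma controls them jointly, with no loss in $n$. Its first step is a comparison for bounded multiplicative systems, of the kind found in \cite{Kar}.

\emph{Lemma 4:} Every real-valued convex $\Psi\ge0$ with $\Psi(0)=0$ satisfies $\E\Psi(\hat{\boldsymbol\xi})\le\frac12\E\Psi(\boldsymbol\xi)$.

\emph{Proof:} Fix unit vectors $u_i\in\R^{r_i}$ and put $\beta_i=u_i\tp\hat\xi_i/(5c)$. By Lemma 3, $|\beta_i|\le1$. For every nonempty set $I$ of agents, conditional independence gives
\[
\E\prod_{i\in I}u_i\tp\hat\xi_i=\E\,\E\Big[\prod_{i\in I}u_i\tp\xi_i\Bigm| T\Big]=\prod_{i\in I}\E u_i\tp\xi_i=0 .
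\]
Given $T$, draw independent signs $\chi_i\in\{\pm1\}$ with means $\beta_i$. Then $\E\prod_{i\in I}\chi_i=0$ for every nonempty $I$. Hence $\boldsymbol\chi$ is uniform on $\{\pm1\}^n$, and $\boldsymbol\beta=\E[\boldsymbol\chi\mid T]$.

If $r=1$, take $u_i=1$, so that $\hat{\boldsymbol\xi}=\boldsymbol\beta/2$. The sign vector of $\boldsymbol\xi$ is also uniform, and $\E[\boldsymbol\xi\mid\operatorname{sign}\boldsymbol\xi]=\operatorname{sign}\boldsymbol\xi$. Jensen's inequality gives
\[
\E\Psi(\hat{\boldsymbol\xi})\le\tfrac12\E\Psi(\boldsymbol\beta)\le\tfrac12\E\Psi(\boldsymbol\chi)\le\tfrac12\E\Psi(\boldsymbol\xi).
\]

If $r>1$, write an arbitrary vector as $\mathbf a=(t_iu_i)$ with unit $u_i$. Jensen's inequality gives
\[
\E e^{\mathbf a\tp\hat{\boldsymbol\xi}/(5c)}\le\E e^{\sum_it_i\chi_i}\le e^{\|\mathbf a\|^2/2}.
\]
By the Chernoff bound, (C) applies to $\hat{\boldsymbol\xi}/(5c)$. Thus $\E\Psi(\hat{\boldsymbol\xi})\le\E\Psi(g/2)\le\frac12\E\Psi(g)$.

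The entries of $\boldsymbol\xi$ can be realized as $\sqrt{2E_l}\,g_l$, with independent standard exponential variables $E_l$. Then $\E[\boldsymbol\xi\mid g]=\sqrt{\pi/2}\,g$. Since $\Psi$ is nondecreasing along rays from the origin, $\E\Psi(g)\le\E\Psi(\sqrt{\pi/2}\,g)\le\E\Psi(\boldsymbol\xi)$. \done

\emph{Theorem 4:} Fix any problem and any budgets $\epsilon_i\le c$. Run an $(\epsilon_i)$-private protocol, which may be designed for this problem, on the random translate (\ref{prior}). Then
\[
\E\Delta_{d-A\boldsymbol\theta}(\hat\mu)\ge\tfrac12J(c).
\]
In particular, its expected primal-dual gap is at least $J(c)/2$.

\emph{Proof:} Here $d-A\boldsymbol\theta=d+cB\boldsymbol\xi$. Since $\hat\mu\in\Lambda$ is a function of $T$, (\ref{v}) gives
\[
\E[\hat\mu\tp(d+cB\boldsymbol\xi)-G(\hat\mu)\mid T]\le v(d+cB\hat{\boldsymbol\xi}).
\]
Let $\Psi(\mathbf z)=v(d+cB\mathbf z)-v(d)-c(B\mathbf z)\tp\mu^\star$. This function is convex and nonnegative, with $\Psi(0)=0$ and $\E\Psi(\boldsymbol\xi)=J(c)<\infty$. Both $\boldsymbol\xi$ and $\hat{\boldsymbol\xi}$ are centered, so Lemma 4 gives
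\[
\E\Delta_{d-A\boldsymbol\theta}(\hat\mu)\ge\E\Psi(\boldsymbol\xi)-\E\Psi(\hat{\boldsymbol\xi})\ge\tfrac12J(c).
\]
The last claim follows from Proposition 1. \done

Nearby problems must enter any such bound, since a protocol that always outputs $\mu^\star$ is private and is exact on the given problem. Requiring $\hat\mu$ to be a function of $T$ excludes no consensus method: by Lemma 2, a price on which two agents agree almost surely is such a function.

\emph{Corollary 1 (instance optimality):} Fix any problem and run os-DMAC with budgets $\epsilon_i\le1$.

i) Consider any protocol with budgets $c\epsilon_i/(4\sqrt r)$, which equal $\epsilon_i/40$ when $r=1$. Its dual gap, averaged over the translates $\theta_i=-4\sqrt r\sigma_iU_i\xi_i$, is at least the expected primal-dual gap of os-DMAC on the given problem.

ii) Suppose that all $\epsilon_i\le c$, and compare worst cases over all translates. The expected primal-dual gap of os-DMAC is at most $8c^{-2}r(2+\ln(nr))$ times the expected dual gap of any protocol with the same budgets.

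\emph{Proof:} i) The smaller budgets multiply $Z$ by $4\sqrt r/c$. Theorem 4 therefore gives the lower bound $J(4\sqrt r)/2$, which is at least $J(2\sqrt r)$ by convexity. Apply (\ref{upper}).

ii) Let $\bar J=\sup_bJ_b$ and $K=2\sqrt r/c$. As $d-A\boldsymbol\theta$ ranges over $\R^m$, the worst case of os-DMAC is at most $\bar J(Kc)$, and that of any protocol is at least $\bar J(c)/2$.

A sum of $N$ independent $Lap(1)$ variables, with $N$ geometric on $\{1,2,\dots\}$ of mean $K^2$, has characteristic function $1/(1+K^2t^2)$. Represent each entry of $K\boldsymbol\xi$ in this way, with independent counts $N_l$. Given the counts, $KZ$ is a sum of $\max_lN_l$ independent copies of $B\boldsymbol\xi$, each with some entries of $\boldsymbol\xi$ set to zero.

Adding $c$ times one such copy to the demand raises $\E v$ by at most $\bar J(c)$, because restoring the missing entries can only increase $\E v$. Hence $\bar J(Kc)\le\bar J(c)\,\E\max_lN_l$. Finally,
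\begin{align*}
\E\max_lN_l&\le\sum_{j\ge0}\min\{1,nr\,e^{-j/K^2}\}\\
&\le K^2(2+\ln(nr)),
\end{align*}
which proves the claim. \done

\emph{Remark 2:} The Jensen gap distinguishes problems that have the same curvature constants. By the proof of Lemma 1, $J(t)\le C(d)t^2\E\|Z\|^2$ for almost every $d$. On the other hand, let $m=1$ and suppose that capacity limits make the marginal price jump by $\rho$ at $d$. Then $J(t)\ge\rho t\,\E|Z|/2$, so near that demand every protocol has a gap of first order in the noise scale.

\section{Examples}

Theorem 4 concerns the gap. We now show that the mean square bounds (\ref{upS}) and (\ref{upB}) are also tight, even against protocols that output no price. Let $A_i=I_m$, $\epsilon_i=\epsilon\le1$ and $\sigma=\delta/\epsilon$. The \emph{minimax error} of a class is the infimum, over private protocols, of the worst $\E\|\hat{\mathbf x}-\mathbf x^\star\|^2$ on that class.

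\emph{Theorem 5:} The following hold with universal constants, and os-DMAC attains both orders.

i) For unconstrained problems with $\varphi$-strongly convex, $L$-smooth costs and $n\ge2\kappa$, the minimax error is $\Theta(\kappa m^2\sigma^2)$.

ii) Consider costs $\frac\varphi2\|x-\theta_i\|^2$ and closed convex sets $\X_i$ for which (\ref{P}) has a multiplier of norm at most $M$. If $m\ge2$, $n\ge3$ and $M\ge C_1\varphi m\sqrt n\,\sigma$ for a universal $C_1$, the minimax error is $\Theta(Mm\sqrt n\,\sigma/\varphi)$.

\emph{Proof:} The upper bounds are (\ref{upS}) with $\Lambda=\R^m$, and (\ref{upB}) with $\Lambda$ the ball of radius $M$.

The lower bounds use a volume argument in the spirit of \cite{HT}. Translate $N$ agents by independent $\theta_j$, uniform on the centered ball of radius $R=m'\sigma/2$ in an $m'$-dimensional subspace. By (\ref{group}), the joint law of $(\theta_j,T)$ is at most $e^{2m'}$ times the product of its marginals. Hence
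\[
\Prob\big(\|\theta_j-\E[\theta_j\mid T]\|\le R/(2e^2)\big)\le2^{-m'}\le\tfrac12 .
\]
Let $w=-\sum_j\theta_j$. By Lemma 2, the conditional variances add, and the seed of an untranslated agent gives no further information about $w$. So any estimate $\hat w$ made by such an agent satisfies
\begin{equation}\label{var}
\E\|\hat w-w\|^2\ge c_1NR^2,\qquad c_1=e^{-4}/8 .
\end{equation}
We take $d=0$ in both constructions.

i) Give $s=\lfloor n/(2\kappa)\rfloor\ge n/(4\kappa)$ agents the cost $\varphi\|x\|^2/2$. Give the other $N\ge n/2$ agents the costs $L\|x-\theta_j\|^2/2$, with $m'=m$. Each of the first $s$ agents has $x_i^\star=w/(s+N/\kappa)$, and $s+N/\kappa\le3n/(2\kappa)$. By (\ref{var}), the average error is at least
\[
\frac{s\,c_1NR^2}{(s+N/\kappa)^2}\ge\frac{c_1}{72}\kappa m^2\sigma^2 .
\]

ii) Let $m'=\lfloor m/2\rfloor$ and $N=n-2$. Work in $\R^{m'}\times\R^{m'}$, setting any remaining coordinate to zero. Define $\rho^2=24NR^2/c_1$ and $a^2=\varphi\rho/M$. For $C_1$ large enough, $a\le1$. Take $\theta_1=\theta_2=0$ and
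\[
\X_1=\{(t,at)\},\quad\X_2=\{(t,-at)\},\quad t\in\R^{m'}.
\]
For $j\ge3$, let $\X_j=\{\theta_j\}$, with $\theta_j$ drawn as above in the second factor. We regard $w$ as a vector of that factor.

The only feasible point has $x_1^\star=(w/(2a),w/2)$, and $(0,\varphi(1+a^2)w/(2a^2))$ is a multiplier. So the problem lies in the class whenever $\|w\|\le\rho$.

Let $\hat w$ be $2a$ times the first block of $\hat x_1$, projected onto the ball of radius $\rho$. On $\{\|w\|\le\rho\}$ we have $\|\hat x_1-x_1^\star\|\ge\|\hat w-w\|/(2a)$. Independence gives $\E\|w\|^4\le3N^2R^4$, so
\[
\E\big[\|\hat w-w\|^2;\,\|w\|>\rho\big]\le\frac{4\E\|w\|^4}{\rho^2}\le\frac{c_1NR^2}2 .
\]
By (\ref{var}), the worst error on the class is at least $c_1NR^2/(8a^2)$. This is a universal multiple of $M\sqrt NR/\varphi$, as required. \done

\emph{Remark 3:} The problems in ii) have $\kappa=1$ and satisfy the assumptions of \cite{Wu}, yet their minimax error grows without bound in $M$. No private protocol therefore has an error bound independent of the local sets. In particular, Theorems 2 and 3 of \cite{Wu} cannot both hold as stated for general $\X_i$.

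\section{Conclusion}

The Jensen gap of the optimal cost describes the trade-off between privacy and the primal-dual gap on every constraint-coupled DRAP satisfying Assumptions 1--3. One-shot mismatch tracking attains this trade-off up to a factor $O(\sqrt r)$ in the budgets, and it converges linearly almost surely. Our optimality result for the mean square error alone is a worst-case one, and outside case (S) the convergence ratio depends on the realized noise. We leave open whether an algorithm adapted to the problem can remove the factor $\sqrt r$.

\end{document}
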